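\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem*{defi}{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\N}{\mathbb N}
\renewcommand{\L}{\mathbb L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\dif}{\,{\rm d}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\esp}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cqfd}{\hfill $\Box$}

\begin{document}

\title{A moment inequality of optimal order for\\ functionals of strongly ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary Markov chain which is strongly ergodic on a Banach space satisfying Durieu's product condition, for instance a Banach algebra. For centred functions $\varphi$ in this space we prove a maximal Rosenthal inequality of every real order $r\ge2$. The Banach norm enters only through the logarithm of $\|\varphi\|/|\varphi(x)|$, taken inside the expectation. This contains and strictly improves Durieu's fourth moment inequality. Conversely, for every contraction rate $\theta\in[1/2,1)$, every bounded distribution of $|\varphi|$ and every bound on the norm exceeding a fixed multiple of $\|\varphi\|_\infty$, we construct a function which attains the inequality for all $n$ and $r$, up to a factor of order $r$. The inequality extends to unbounded functions whose conditional moments of order one and two converge geometrically in $\L^p$, and to dynamical systems.

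\medskip

\noindent Keywords: Stationary processes; Rosenthal inequality; Maximal inequalities; Strongly ergodic Markov chains; Transfer operator.

\medskip

\noindent AMS classification: 60E15; 60G10; 60J05; 37A50.
\end{abstract}

\section{Introduction}\label{s1}

Chaining arguments for the empirical process of a stationary sequence $(X_i)_{i\ge0}$ rest on moment bounds for the sums
$$
S_n=S_n(\varphi)=\sum_{i=1}^n\varphi(X_i).
$$
For many Markov chains and dynamical systems, dependence is controlled only on a Banach space $(\B,\|.\|)$ of regular functions. Indicators must then be approximated by functions of very large norm, as in Dehling, Durieu and Voln\'y \cite{DDV}. So one needs to know how the moments of $S_n$ depend on the norm of $\varphi$ and on its distribution. For a strongly ergodic chain and a centred $\varphi\in\B$, Durieu \cite{Dur} proved that
\begin{equation}\label{dur}
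\esp S_n^4\le C\Big[n\lambda^3\|\varphi\|_4^4+n\lambda^2\big(\|\varphi^3\|_q+\|\varphi^2\|_q+\|\varphi\|_q+\|\varphi\|_q^2\big)+n^2\big(\lambda\|\varphi\|_2^2+\|\varphi\|_q\big)^2\Big].
\end{equation}
Here $\lambda=\log(\|\varphi\|+1)$, the space $\B$ satisfies a product condition and is embedded in $\L^p$, and $q$ is conjugate to $p$. For $|\varphi|\le1$, Dehling and Durieu \cite[Theorem 4]{DD} obtained
\begin{equation}\label{dd}
\esp S_n^{2k}\le C_k\sum_{i=1}^kn^i\|\varphi\|_q^i\log^{2k-i}(\|\varphi\|+\theta^{-1})
\end{equation}
under a more general multiple mixing property with rate $\theta$. Dehling, Durieu and Tusche \cite{DDT} applied this bound to sequential empirical processes.

Rosenthal inequalities are also known in neighbouring settings. Rio \cite[Theorem 6.3]{Rio} treats strongly mixing sequences by means of integrals of the quantile function, but strongly ergodic chains need not be strongly mixing. Merlev\`ede and Peligrad \cite[Theorem 6]{MP} give a maximal inequality of any real order $r>2$ for all stationary adapted sequences. Their bound consists of sums, over all time scales, of norms of conditional expectations, and its constant is an unspecified function of $r$. Durmus, Moulines, Naumov and Samsonov \cite{DMNS} obtain explicit constants under drift conditions, with remainders involving powers of the norm of $\varphi$.

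In this paper we find the optimal form of (\ref{dur}). Under the assumptions of \cite{Dur}, with contraction rate $\theta$, we show that for every real $r\ge2$
\begin{equation}\label{intro}
\esp\max_{k\le n}|S_k|^r\le C_r\big[(n\mu_2)^{r/2}+n\mu_r\big],\qquad
\mu_r=\esp\Big[|\varphi|^r\min\Big\{n,\frac{\log(eA/|\varphi|)}{1-\theta}\Big\}^{r-1}\Big],
\end{equation}
where $A$ is a constant multiple of $\|\varphi\|$. Thus each value of $\varphi$ is charged its own logarithm, and values comparable to $\|\varphi\|$ are charged none. The theorem is in fact proved with the true variance of $S_n$ in the first term, and with constants of the best possible growth in $r$. We also prove a converse. If $\theta\ge1/2$, every distribution on $[0,A/20]$ is the distribution of $|\varphi|$ in an example for which (\ref{intro}) can be reversed, up to a constant depending only on $r$. To our knowledge, neither (\ref{intro}) nor its converse was known, even for $r=4$.

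The shape of the bound is modelled on Rio's inequality. Optimality for prescribed tails was studied, for the central limit theorem under strong mixing, by Doukhan, Massart and Rio \cite{DMR}. Rio's proof truncates the variables, which is impossible here because $\B$ need not be stable under truncation. We observe the sum only at times when its predicted future is small, and we control the remaining times by the maximal ergodic theorem.

The results for Markov chains, including a version for unbounded functions, are stated in Section \ref{s2}. The upper bounds are proved in Section \ref{s3} and the converse in Section \ref{s4}. Section \ref{s5} deals with dynamical systems, and Section \ref{s6} with examples.

\section{Moment inequality for Markov chains}\label{s2}

Throughout, $(X_n)_{n\ge0}$ is a stationary Markov chain on a space $E$, with operator $P$ and marginal distribution $\nu$. We write $\Pi f=\nu(f)\ind$, $S_0=0$ and $S_n^*=\max_{k\le n}|S_k|$. The letter $K$ denotes an absolute constant, which may change from line to line. Let $(\B,\|.\|)$ be a $P$-invariant Banach space of real measurable functions on $E$ which contains $\ind$.

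\begin{defi}
The chain is $\B$-geometrically ergodic, or strongly ergodic, if there are $\kappa\ge1$, $\theta\in(0,1)$, $p\ge1$ and $C>0$ such that, for all $f\in\B$ and $n\ge0$,
\begin{equation}\label{exp}
\|P^nf-\Pi f\|\le\kappa\theta^n\|f\|\qquad\mbox{and}\qquad\|f\|_p\le C\|f\|.
\end{equation}
\end{defi}

The product condition of \cite{Dur} requires a constant $M$ such that
\begin{equation}\label{algebra}
\|fP^nf\|\le M\|f\|\,\|P^nf\|\qquad\mbox{for all }f\in\B,\ n\ge0.
\end{equation}
The case $n=0$, which is used in the proof of (\ref{dur}), forces the functions of $\B$ to be essentially bounded. Indeed, by induction $M\|f^{m}\|\le(M\|f\|)^{m}$ when $m$ is a power of $2$. Hence $\nu(f^m)\le(C/M)(M\|f\|)^m$, and letting $m\to\infty$ gives
\begin{equation}\label{sup}
\|f\|_\infty\le M\|f\|,
\end{equation}
where $\|.\|_\infty$ is the norm of $\L^\infty(\nu)$.

Given $A>0$, put $\tau=1/(1-\theta)$ and
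$$
\ell(x)=\tau\log(eA/x),\qquad 0<x\le A.
$$
Then $\ell\ge\tau>1$ and $x\ell(x)$ is increasing. If $\|\varphi\|_\infty\le A$, let
$$
\mu_r=\int|\varphi|^r\min\{n,\ell(|\varphi|)\}^{r-1}\dif\nu,
$$
the integrand being $0$ where $\varphi=0$. Our main result is the following.

\begin{thm}\label{thm}
Assume (\ref{exp}) and (\ref{algebra}). Let $\varphi\in\B$ with $\nu(\varphi)=0$, and let $A\ge\kappa M\|\varphi\|$. Then for all $n\ge1$ and all real $r\ge2$,
\begin{equation}\label{main}
\|S_n^*\|_r\le K\Big[\sqrt r\,\|S_n\|_2+r\,(n\mu_r)^{1/r}\Big]\qquad\mbox{and}\qquad\|S_n\|_2^2\le28\,n\mu_2 .
\end{equation}
\end{thm}

A simpler bound follows, of Bernstein type.

\begin{cor}\label{cor}
Under the same assumptions, if $\|\varphi\|_2>0$,
$$
\|S_n^*\|_r\le K\Big[\|\varphi\|_2\sqrt{rn\,\ell(\|\varphi\|_2)}+r\,\|\varphi\|_\infty\,\ell(\|\varphi\|_\infty)\Big].
$$
\end{cor}

Let us compare Theorem \ref{thm} with (\ref{dur}). Take $M=1$, as in \cite{Dur}, and $A=\kappa\|\varphi\|$. Use $x\log(1/x)\le1$ if $\|\varphi\|\ge1$, and $x\ell(x)\le\tau A$ otherwise. This gives $x\ell(x)\le C'(\lambda x+\min\{1,\lambda\})$, where $C'$ depends only on $\kappa$ and $\theta$. Therefore
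$$
\mu_2\le C''\big(\lambda\|\varphi\|_2^2+\|\varphi\|_1\big),\qquad \mu_4\le C''\big(\lambda^3\|\varphi\|_4^4+\lambda^2\|\varphi\|_1\big).
$$
So the case $r=4$ implies (\ref{dur}), with $q$ replaced by $1$ and with three terms deleted. In the same way, for these chains, (\ref{dd}) holds with $q=1$ and with only the terms $i=1$ and $i=k$. An example in Section \ref{s6} shows that the gain over (\ref{dur}) is unbounded, even if (\ref{dur}) is optimised over all multiples of $\varphi$.

\medskip

By (\ref{sup}), condition (\ref{algebra}) excludes weighted spaces which contain essentially unbounded functions. We therefore replace it by a condition on $\varphi$ alone. For $p\in[1,\infty]$, say that a centred $\varphi\in\L^2(\nu)$ satisfies $(H_p)$, with constants $A$ and $\theta$, if for all $j,k\ge0$
$$
\|P^k\varphi\|_p\le A\theta^k\qquad\mbox{and}\qquad\|(P^k-\Pi)(\varphi P^j\varphi)\|_p\le A^2\theta^{k+j}.\eqno(H_p)
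$$
Let $Q(u)=\inf\{t\ge0:\nu(|\varphi|>t)\le u\}$, $0<u<1$, be the quantile function of $|\varphi|$. Since $u^{1/p}Q(u)\le\|\varphi\|_p\le A$, we may define
$$
R(u)=Q(u)\min\big\{n,\ell\big(u^{1/p}Q(u)\big)\big\},\qquad \mu_{r,p}=\int_0^1Q(u)R(u)^{r-1}\dif u,
$$
with $R=0$ where $Q=0$. Note that $\mu_{r,\infty}=\mu_r$. The function $R$ is nonincreasing, because $x\log(ea/x)$ is nondecreasing in both variables on $0<x\le a$, and we evaluate it at $x=Q(u)$, $a=Au^{-1/p}$.

\begin{thm}\label{thmp}
If $\varphi$ satisfies $(H_p)$ for some $p\in[1,\infty]$, then (\ref{main}) holds for all $n\ge1$ and $r\ge2$, with $\mu_{r,p}$ and $\mu_{2,p}$ in place of $\mu_r$ and $\mu_2$.
\end{thm}

Some assumption on products is necessary. Let $X_k=W\varepsilon_k$, where the $\varepsilon_k$ are independent symmetric signs and $W$ is an independent Bernoulli variable of mean $\eta$. For $\varphi(x)=x$ we have $P\varphi=0$ and $\esp S_n^4\ge\eta n^2$, whereas (\ref{main}) would give $O(\eta^2n^2+\eta n)$.

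\medskip

The converse is realised on a single chain. Let $(\omega_i)_{i\in\Z}$ be independent and uniform on $[0,1]$. We call $X_k=(\omega_k,\omega_{k-1},\dots)\in[0,1]^\N$ the \emph{shift chain}. Let $\B_\theta$ be the space of measurable functions for which $\|f\|=\sup|f|+[f]$ is finite, where
$$
[f]=\sup_{k\ge0}\theta^{-k}\sup\{|f(x)-f(x')|: x_i=x_i'\mbox{ for }0\le i<k\}.
$$
This is a Banach algebra. Both $[P^nf]$ and $\sup|P^nf-\Pi f|$ are at most $\theta^n[f]$, so (\ref{exp}) and (\ref{algebra}) hold with $\kappa=2$ and $M=1$.

\begin{thm}\label{low}
Let $\theta\in[1/2,1)$, $p\in[1,\infty]$ and $A>0$. Let $Z\ge0$ be any random variable with $\|Z\|_{4p}\le A/20$. There is a centred function $\varphi$ of the shift chain, satisfying $(H_p)$ with constants $A$ and $\theta$, such that $|\varphi|$ has the distribution of $Z$ and
$$
\|S_n\|_r\ge\frac1{288}\Big[(n\mu_{2,p})^{1/2}+(n\mu_{r,p})^{1/r}\Big]\qquad\mbox{for all }n\ge1,\ r\ge2.
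$$
If $p=\infty$, then moreover $\varphi\in\B_\theta$ and $\kappa M\|\varphi\|\le A$.
\end{thm}

In this range, the largest possible value of $\|S_n\|_r$ in Theorem \ref{thm} or Theorem \ref{thmp} is thus determined up to a factor $Kr$, uniformly in $n$, $\theta$, $A$ and the distribution of $|\varphi|$.

For $r>2$, neither of the coefficients $\sqrt r$ and $r$ in (\ref{main}) can be replaced by one of smaller order, whatever the other coefficient is. For $\sqrt r$, take independent signs and let $n\to\infty$. For $r$, take $E=\{-1,0,1\}$, $\nu(\{1\})=\nu(\{-1\})=\eta/2$, $P=(I+\Pi)/2$ and $\varphi(x)=x$. With the uniform norm we have $\theta=1/2$ and $A=2$. If $n=\lceil r\rceil$, then $\prob(|S_n|=n)\ge\eta2^{-r}$, so $\|S_n\|_r\ge r\eta^{1/r}/2$. On the other hand $(n\mu_r)^{1/r}\le8\eta^{1/r}$, and $\|S_n\|_2\le n\sqrt\eta$ is negligible as $\eta\to0$.

\section{Proof of Theorems \ref{thm} and \ref{thmp}}\label{s3}

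We begin with an inequality for adapted sequences, which uses neither stationarity nor mixing. For $r=2$ its last term is of the kind found in the maximal inequality of Dedecker and Rio \cite{DR}. The proof follows Burkholder's method of distribution function inequalities \cite{Bur}, which also underlies the constants $\sqrt r$ and $r$ of Pinelis \cite{Pin} for martingales. We write $\esp_k=\esp(\,\cdot\,|\F_k)$.

\begin{prop}\label{prop}
Let $\xi_1,\dots,\xi_n$ be integrable and adapted to a filtration $(\F_k)$, and let $S_k=\xi_1+\dots+\xi_k$. Suppose that there are constants $b,v\ge0$ and $\F_k$-measurable variables $G_k$ such that, for $1\le k\le j\le n$,
\begin{eqnarray}
|\esp_k(S_j-S_{k-1})|&\le&G_k,\label{h1}\\
\esp_k|S_j-S_{k-1}|&\le&G_k+\max\big\{b,\sqrt{v(j-k)}\big\}.\label{h2}
\end{eqnarray}
Then for all $r\ge2$,
$$
\|S_n^*\|_r\le K\Big[\sqrt{rnv}+rb+r\Big(\sum_{k=1}^n\esp\big(|\xi_k|G_k^{r-1}\big)\Big)^{1/r}\Big].
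$$
\end{prop}

\begin{proof}
We may assume $v>0$. Put $J=\lceil4r\rceil$ and $x_0=\max\{40Jb,\sqrt{3200Jnv}\}$. Fix $x\ge x_0$, and let $y=x/(40J)$ and $m=\lfloor y^2/v\rfloor+1$. Then
\begin{equation}\label{par}
b\le y,\qquad v(m-1)\le y^2,\qquad n/m\le J/2.
\end{equation}
Call a time $k\le n$ \emph{good} if $G_k\le y$, and \emph{bad} otherwise. The time $n+1$ is declared good, and $\F_{n+1}=\F_n$. Let $H_k=\esp_kS_n$. By (\ref{h1}), at a good time $k$ we have $|H_k-S_{k-1}|\le y$, and also $|\xi_k|\le y$ if $k\le n$. Set $B=\sum_{k\le n}|\xi_k|\ind_{\{G_k>y\}}$. We shall prove that
\begin{equation}\label{gl}
\prob(S_n^*>2x)\le2^{-r-1}\prob(S_n^*>x)+\frac{8\,\esp B}{x}.
\end{equation}

\textsl{Stopping times.} Let $\rho$ be the first $k$ with $|S_k|>x$, or $n+1$ if there is none. Let $T_0$ be the first good time $k\ge\rho$. If $T_i=n+1$, put $T_{i+1}=n+1$. Otherwise let $T_{i+1}$ be the first good time $k>T_i$ such that
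$$
k\ge\min\{T_i+m,n+1\}\qquad\mbox{or}\qquad|S_{k-1}-S_{T_i-1}|>17y.
$$
These are stopping times. Put $\G_i=\F_{T_i}$, and note that $\{S_n^*>x\}=\{\rho\le n\}\in\G_0$.

Let $B_{-1}$ be the part of the sum $B$ with $k<T_0$, and $B_i$ the part with $T_i\le k<T_{i+1}$. Then
\begin{equation}\label{osc}
|S_k|\le x+B_{-1}\ \mbox{ for }k<T_0,\qquad |S_k-S_{T_i-1}|\le18y+B_i\ \mbox{ for }T_i\le k<T_{i+1}.
\end{equation}
The first bound holds because all times in $[\rho,T_0)$ are bad. For the second, let $g$ be the last good time in $[T_i,k]$. Then $|S_{g-1}-S_{T_i-1}|\le17y$, $|\xi_g|\le y$, and all times in $(g,k]$ are bad.

\medskip

\textsl{Number of steps.} Call step $i$ \emph{short} if $T_{i+1}<\min\{T_i+m,n+1\}$. Work on $\{T_i=t\}$ with $t\le n$, and let $j=\min\{t+m-1,n\}$. If the step is short, then $k=T_{i+1}\le j$ is good and $|S_{k-1}-S_{t-1}|>17y$. Hence $|\esp_k(S_j-S_{t-1})|>16y$ by (\ref{h1}). Doob's inequality, (\ref{h2}) and (\ref{par}) give
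$$
\prob(\mbox{step $i$ is short}\,|\,\G_i)\le\frac{\esp_t|S_j-S_{t-1}|}{16y}\le\frac18 .
$$
So the number $\sigma$ of short steps among $0,\dots,J-1$ satisfies $\esp(9^\sigma|\G_0)\le2^J$. If $T_J\le n$, each of the other steps has length at least $m$, so there are at most $n/m\le J/2$ of them. Thus
\begin{equation}\label{count}
\prob(T_J\le n\,|\,\G_0)\le\prob(\sigma\ge J/2\,|\,\G_0)\le(2/3)^J.
\end{equation}

\textsl{A bounded martingale.} By optional sampling, the variables $D_i=H_{T_{i+1}}-H_{T_i}$ satisfy $\esp(D_i|\G_i)=0$. By (\ref{osc}), $|D_i|\le20y+B_i$. Let $D_i'$ be the point of $[-20y,20y]$ nearest to $D_i$, and let $D_i''=D_i'-\esp(D_i'|\G_i)$. Since $|D_i-D_i'|\le B_i$, we have $|D_i-D_i''|\le B_i+\esp(B_i|\G_i)$. Put
$$
Y=\max_{i\le J}\Big|\sum_{0\le h<i}D_h''\Big|,\qquad W=B+\sum_{0\le h<J}\esp(B_h|\G_h).
$$
Then $\esp W\le2\,\esp B$. Given $\G_i$, the variable $D_i''$ lies in an interval of length $40y$. As $x/2=20Jy$, the maximal Azuma--Hoeffding inequality gives
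\begin{equation}\label{az}
\prob(Y\ge x/2\,|\,\G_0)\le2\exp\Big(-\frac{2(20Jy)^2}{J(40y)^2}\Big)=2e^{-J/2}\le2(2/3)^J.
\end{equation}

Since $T_0$ and $T_i$ are good, $|S_{T_i-1}-S_{T_0-1}|\le2y+|\sum_{0\le h<i}D_h|$. With (\ref{osc}) this shows that
$$
S_n^*\le x+20y+Y+W\qquad\mbox{on }\{T_J=n+1\}.
$$
Now $20y\le x/4$. So if $S_n^*>2x$, then $\rho\le n$, and one of the events $\{T_J\le n\}$, $\{Y\ge x/2\}$, $\{W>x/4\}$ occurs. For $r\ge2$ we have $3(2/3)^J\le3(16/81)^r\le2^{-r-1}$. Hence (\ref{gl}) follows from (\ref{count}), (\ref{az}) and Markov's inequality.

\medskip

\textsl{Integration.} Multiply (\ref{gl}) by $rx^{r-1}$ and integrate over $[x_0,z]$, recalling that $B$ depends on $x$ through $y=x/(40J)$. We get
$$
2^{-r}\esp\min\{S_n^*,z\}^r\le x_0^r+2^{-r-1}\esp\min\{S_n^*,z\}^r+\frac{8r}{r-1}(40J)^{r-1}\sum_{k=1}^n\esp\big(|\xi_k|G_k^{r-1}\big).
$$
It remains to absorb the middle term, let $z\to\infty$, and use $J\le5r$.
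\end{proof}

We now prove Theorem \ref{thmp}. We may assume $\mu_{r,p}<\infty$, so that $\varphi\in\L^r(\nu)$. Let $\xi_k=\varphi(X_k)$ and $\F_k=\sigma(X_0,\dots,X_k)$. For $f\in\L^1(\nu)$ put $f^*=\sup_{N\ge1}N^{-1}\sum_{i=0}^{N-1}P^i|f|$. Since $P$ is a positive contraction of $\L^1(\nu)$ with $P\ind=\ind$, Hopf's maximal ergodic inequality (see \cite{Kre}) states that
\begin{equation}\label{hopf}
t\,\nu(f^*>t)\le\|f\|_1,\qquad t>0.
\end{equation}
Define
$$
\alpha_N=\sum_{i\ge N}|P^i\varphi|,\qquad\beta_N=\Big(2\sum_{i\ge N}\sum_{l\ge0}|(P^i-\Pi)(\varphi P^l\varphi)|\Big)^{1/2},\qquad\delta_N=\alpha_N+\beta_N.
$$
By $(H_p)$, $\|\alpha_N\|_p\le\tau A\theta^N$ and $\|\beta_N\|_p^2\le\|\beta_N^2\|_p\le2\tau^2A^2\theta^N$. Since $1+\sqrt2<e$,
\begin{equation}\label{delta}
\|\delta_N\|_p\le e\tau A\theta^{N/2}.
\end{equation}
Proposition \ref{prop} will be applied with $G_k=G(X_k)$, where
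$$
G=\min\Big\{n\varphi^*,\ \inf_{N\ge1}(N\varphi^*+\delta_N)\Big\}.
$$
Bounding the first $N$ terms by a maximal function and then optimising $N$ pointwise is Hedberg's device for Riesz potentials \cite{Hed}. With $g_l=\sum_{i=0}^{l-1}P^i\varphi$, the definition gives at once
\begin{equation}\label{gG}
|g_l|\le G\qquad\mbox{for }1\le l\le n.
\end{equation}
Finally, let $\Gamma_r=\big(n\,\nu(|\varphi|G^{r-1})\big)^{1/r}$.

\bigskip

\textsl{First step}: the size of $G$.

\medskip

We claim that for $0<u<1$,
\begin{equation}\label{quant}
\nu\big(|\varphi|\ind_{\{G>7R(u)\}}\big)\le2\int_0^uQ(s)\dif s.
\end{equation}
Write $t=Q(u)$. If $t=0$, the right hand side is $2\|\varphi\|_1$ and there is nothing to prove. Otherwise let $\Lambda=\ell(u^{1/p}t)$ and $N=\lceil2\Lambda\rceil\le3\Lambda$. Since $\theta\le e^{-1/\tau}$, (\ref{delta}) gives $\|\delta_N\|_p\le\tau tu^{1/p}$. Hence $\nu(\delta_N>\tau t)\le u$, also when $p=\infty$.

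Outside the set $U=\{\varphi^*>2t\}\cup\{\delta_N>\tau t\}$ we have
$$
G\le\min\{2nt,\ 6\Lambda t+\tau t\}\le7R(u).
$$
Let $f=(|\varphi|-t)_+$. Then $\varphi^*\le t+f^*$, so $t\,\nu(\varphi^*>2t)\le\nu(f)$ by (\ref{hopf}). It follows that
$$
\nu(|\varphi|\ind_U)\le\nu(f)+t\,\nu(U)\le2\nu(f)+ut.
$$
As $\nu(f)+ut=\int_0^uQ(s)\dif s$, this proves (\ref{quant}).

For $y>0$, let $u_y$ be the Lebesgue measure of $\{7R>y\}$. Since $R$ is nonincreasing, $7R(u)\le y$ for $u>u_y$. Letting $u$ decrease to $u_y$ in (\ref{quant}), we obtain
$$
\nu\big(|\varphi|\ind_{\{G>y\}}\big)\le2\int_0^1Q(s)\ind_{\{7R(s)>y\}}\dif s,
$$
an inequality which is trivial if $u_y=1$. Integration against $(r-1)y^{r-2}\dif y$ gives
\begin{equation}\label{Gam}
\Gamma_r^r\le2\cdot7^{r-1}n\mu_{r,p}.
\end{equation}

\bigskip

\textsl{Second step}: variances.

\medskip

We have $S_n^2=\sum_k\xi_k\big(2(S_n-S_{k-1})-\xi_k\big)$. By (\ref{gG}), and by (\ref{Gam}) with $r=2$,
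$$
\esp S_n^2\le2\sum_{k=1}^n\nu(\varphi g_{n-k+1})\le2\Gamma_2^2\le28\,n\mu_{2,p}.
$$
This is the second inequality of the theorem. Next we show that
\begin{equation}\label{var}
\|S_m\|_2\le\sqrt{m/n}\,\|S_n\|_2+9\Gamma_r\qquad\mbox{for }0\le m\le n.
\end{equation}
Since $g_l=\varphi+Pg_{l-1}$, with $g_0=0$, convexity gives $|g_l|^r\le|Pg_{l-1}|^r+r|\varphi||g_l|^{r-1}$. Integrate, use $\|Pg_{l-1}\|_r\le\|g_{l-1}\|_r$ and (\ref{gG}), and sum over $l$. We get $\|g_l\|_r^r\le r\Gamma_r^r$, and so $\|g_l\|_2\le\frac32\Gamma_r$ for $l\le n$.

We now use the martingale approximation of Wu and Woodroofe \cite{WW}. The function $h=n^{-1}\sum_{l=1}^ng_l$ satisfies $\varphi=h-Ph+n^{-1}Pg_n$. Hence
$$
S_m=\sum_{k=1}^m\big(h(X_k)-Ph(X_{k-1})\big)+Ph(X_0)-Ph(X_m)+\frac1n\sum_{k=1}^mPg_n(X_k).
$$
The first sum is a martingale whose $\L^2$ norm is $d\sqrt m$, with $d$ independent of $m$. Each of the three other terms has norm at most $\frac32\Gamma_r$. So $\big|\,\|S_m\|_2-d\sqrt m\,\big|\le\frac92\Gamma_r$. Using this for $m$ and for $n$ gives (\ref{var}).

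\bigskip

\textsl{Third step}: conclusion.

\medskip

As $\esp_k(S_j-S_{k-1})=g_{j-k+1}(X_k)$, condition (\ref{h1}) follows from (\ref{gG}). For (\ref{h2}), note first that $\esp_k|S_j-S_{k-1}|\le n\varphi^*(X_k)$. Next fix $N\ge1$ and let $V=\xi_{k+N}+\dots+\xi_j$, a possibly empty sum of at most $j-k$ terms. Since $\esp_k(\xi_{k+i}\xi_{k+i+l})=P^i(\varphi P^l\varphi)(X_k)$, we have $\esp_kV^2\le\esp V^2+\beta_N(X_k)^2$. By stationarity and (\ref{var}),
$$
\esp_k|S_j-S_{k-1}|\le N\varphi^*(X_k)+\beta_N(X_k)+\sqrt{(j-k)/n}\,\|S_n\|_2+9\Gamma_r .
$$
Taking the infimum over $N$, we obtain (\ref{h2}) with $b=18\Gamma_r$ and $v=4\|S_n\|_2^2/n$. Proposition \ref{prop} gives $\|S_n^*\|_r\le K(\sqrt r\|S_n\|_2+r\Gamma_r)$, and (\ref{Gam}) completes the proof of Theorem \ref{thmp}.\cqfd

\bigskip

\noindent\textit{Proof of Theorem \ref{thm}.} By (\ref{sup}), (\ref{exp}) and (\ref{algebra}), we have $\|P^k\varphi\|_\infty\le M\kappa\theta^k\|\varphi\|$ and
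$$
\|(P^k-\Pi)(\varphi P^j\varphi)\|_\infty\le M\kappa\theta^k\|\varphi P^j\varphi\|\le M^2\kappa^2\theta^{k+j}\|\varphi\|^2.
$$
Thus $(H_\infty)$ holds and Theorem \ref{thmp} applies.\cqfd

\bigskip

\noindent\textit{Proof of Corollary \ref{cor}.} Let $w=\|\varphi\|_\infty\ell(\|\varphi\|_\infty)$. Since $x\ell(x)$ is increasing, $\mu_r\le\mu_2w^{r-2}$. Therefore
$$
r(n\mu_r)^{1/r}\le r^{1/r}\big(\sqrt{rn\mu_2}\big)^{2/r}(rw)^{1-2/r}\le\tfrac32\big(\sqrt{rn\mu_2}+rw\big).
$$
Finally $\mu_2\le\|\varphi\|_2^2\,\ell(\|\varphi\|_2)$, because $t\mapsto t\ell(\sqrt t)$ is concave.\cqfd

\section{Proof of Theorem \ref{low}}\label{s4}

Condition $(H_p)$ will be checked by coupling.

\begin{lem}\label{coup}
Let $\varphi\in\L^2(\nu)$ be centred, and let $(X_k')_{k\ge0}$ be a copy of the chain which is independent of $X_0$. If $\|\varphi(X_k)-\varphi(X_k')\|_{2p}\le c\,\theta^{2k}$ for all $k\ge0$, then $(H_p)$ holds with constants $\sqrt2\,c$ and $\theta$.
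\end{lem}

\begin{proof}
Put $\xi_k=\varphi(X_k)$ and $\xi_k'=\varphi(X_k')$. Since $P^k\varphi(X_0)=\esp(\xi_k-\xi_k'|X_0)$, we have $\|P^k\varphi\|_{2p}\le c\theta^{2k}$, and in particular $\|\varphi\|_{2p}\le c$. Likewise
$$
(P^k-\Pi)(\varphi P^j\varphi)(X_0)=\esp(\xi_k\xi_{k+j}-\xi_k'\xi_{k+j}'|X_0),
$$
whose $\L^p$ norm is at most $2c^2\theta^{2k}$ by H\"older's inequality. This norm is also at most $2\|\varphi P^j\varphi\|_p\le2c^2\theta^{2j}$. Take the geometric mean of the two bounds.
\end{proof}

\textsl{First step}: construction.

\medskip

We use a variant of the moving maxima processes of extreme value theory (see Deheuvels \cite{Deh}). Let $a=A/20$ and let $Q$ be the quantile function of $Z$, so that $Q(u)\le au^{-1/(4p)}$. Where $Q(u)=0$, put $L(u)=1$. Elsewhere put
$$
\Lambda(u)=\log\frac{ea\,u^{-1/(3p)}}{Q(u)}\ge1+\frac1{12p}\log\frac1u,\qquad L(u)=\Big\lceil\frac{\Lambda(u)}{2\log(1/\theta)}\Big\rceil .
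$$
For every integer $k\ge0$,
\begin{equation}\label{old}
L(u)>k\quad\Longrightarrow\quad Q(u)<ea\,u^{-1/(3p)}\theta^{2k}.
\end{equation}
Moreover $\tau\le2/\log(1/\theta)$, because $\theta\ge1/2$. So where $Q(u)>0$,
\begin{equation}\label{lL}
\ell\big(u^{1/p}Q(u)\big)=\tau\Big(\Lambda(u)+\log20+\frac2{3p}\log\frac1u\Big)\le9\tau\Lambda(u)\le36L(u).
\end{equation}

By means of a fixed measurable map, let each $\omega_i$ generate a Poisson process on $(0,1)$ with intensity
$$
\frac{\dif u}{(1-u)L(u)},
$$
whose points carry independent symmetric signs. A point generated by $\omega_i$ with \emph{label} $u$ is said to be \emph{alive} at the times $k$ with $i\le k<i+L(u)$, and its \emph{age} at time $k$ is $k-i$. Order the points alive at time $k$ by increasing label, breaking ties by age and then by sign. If there is a first one, with label $u$ and sign $s$, put $\varphi(X_k)=sQ(u)$. Otherwise put $\varphi(X_k)=0$. This defines $\varphi$ everywhere on $[0,1]^\N$.

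The labels of the points alive at time $k$ form a Poisson process with intensity $\dif u/(1-u)$. Their minimum $U_k$ therefore exists almost surely, and $\prob(U_k>u)=1-u$. So $|\varphi(X_k)|=Q(U_k)$ has the distribution of $Z$, and $\varphi$ is centred by symmetry.

\bigskip

\textsl{Second step}: regularity.

\medskip

Let $x$ and $x'$ have the same first $k$ coordinates. Suppose that, in both, every living point of age at least $k$ satisfies $Q(u)<t$. We claim that
\begin{equation}\label{lip}
|\varphi(x)-\varphi(x')|\le2t.
\end{equation}
Indeed, $x$ and $x'$ have the same living points with $Q(u)\ge t$, and these precede all the other points since $Q$ is nonincreasing. So either $\varphi(x)=\varphi(x')$, or both values have modulus less than $t$.

If $p=\infty$, (\ref{old}) allows us to take $t=ea\theta^{2k}$. Then $\|\varphi\|\le(1+2e)a$, and $\kappa M\|\varphi\|\le14a\le A$.

For any $p$, let $(X_k')$ be obtained by replacing $(\omega_i)_{i\le0}$ with an independent copy, and let $U_0'$ be the corresponding minimum at time $0$. A point which is alive at time $k\ge0$ with age at least $k$ was alive at time $0$, so its label is at least $\min\{U_0,U_0'\}$. By (\ref{old}) and (\ref{lip}),
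$$
|\varphi(X_k)-\varphi(X_k')|\le2ea\,\theta^{2k}\min\{U_0,U_0'\}^{-1/(3p)}.
$$
Since $\esp\min\{U_0,U_0'\}^{-2/3}\le6$, Lemma \ref{coup} applies with $c=2e\sqrt6\,a$. As $\sqrt2\,c\le20a=A$, condition $(H_p)$ holds.

\bigskip

\textsl{Third step}: the lower bound.

\medskip

For a point $z$ with label $u_z$ and sign $s_z$, let $N_z$ be the number of times $k\in[1,n]$ at which $z$ is the first living point. Then $S_n=\sum_zs_zQ(u_z)N_z$. The labels are almost surely distinct, so the $N_z$ do not depend on the signs. Jensen's inequality with respect to the signs gives
$$
\esp|S_n|^r\ge\esp\Big(\sum_zQ(u_z)^2N_z^2\Big)^{r/2}\ge\esp\sum_zQ(u_z)^rN_z^r .
$$
We apply Mecke's formula \cite[Theorem 4.1]{LP}: if $\mathcal N$ is a Poisson process with intensity $\pi$ and $F\ge0$, then $\esp\sum_{z\in\mathcal N}F(z,\mathcal N)=\int\esp F(z,\mathcal N+\delta_z)\,\pi({\rm d}z)$.

Let $c_i(u)$ be the number of integers in $[1,n]\cap[i,i+L(u))$. A point added at time $i$ with label $u$ comes first at each of these times with probability $1-u$. By Jensen's inequality again,
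$$
\esp|S_n|^r\ge\int_0^1Q(u)^r\sum_{i\in\Z}\big((1-u)c_i(u)\big)^r\frac{\dif u}{(1-u)L(u)}.
$$
We have $\sum_ic_i=nL$, and fewer than $n+L$ of the $c_i$ are nonzero. Hence
$$
\sum_ic_i^r\ge\frac{(nL)^r}{(n+L)^{r-1}}\ge nL\Big(\frac{\min\{n,L\}}2\Big)^{r-1}.
$$
Now restrict the integral to $u\le1/2$, use (\ref{lL}), and recall that $QR^{r-1}$ is nonincreasing:
$$
\esp|S_n|^r\ge\frac n{144^{r-1}}\int_0^{1/2}Q(u)R(u)^{r-1}\dif u\ge\frac{n\mu_{r,p}}{144^r}.
$$
This holds for every $r\ge2$. Since also $\|S_n\|_r\ge\|S_n\|_2$, the theorem follows.\cqfd

\section{Moment inequality for dynamical systems}\label{s5}

Let $T$ be a measure preserving map of a probability space $(\Omega,\A,\nu)$. Let $P$ now be its transfer operator, so that $\nu(g\,Pf)=\nu(f\cdot g\circ T)$ for $f\in\L^1(\nu)$ and $g\in\L^\infty(\nu)$.

\begin{thm}\label{thm2}
Suppose that $\varphi$ satisfies $(H_p)$ for the transfer operator. Then for all $n\ge1$ and $r\ge2$, the sums $\Sigma_k=\sum_{i=0}^{k-1}\varphi\circ T^i$ satisfy
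$$
\Big\|\max_{k\le n}|\Sigma_k|\Big\|_r\le K\Big[\sqrt r\,\|\Sigma_n\|_2+r(n\mu_{r,p})^{1/r}\Big],\qquad\|\Sigma_n\|_2^2\le28\,n\mu_{2,p}.
$$
If $P$ and $\B$ satisfy (\ref{exp}) and (\ref{algebra}), this applies to every centred $\varphi\in\B$, with $p=\infty$ and $A\ge\kappa M\|\varphi\|$.
\end{thm}

\begin{proof}
For $0\le k\le n$, put $X_k=T^{n-k}$ and $\F_k=T^{-(n-k)}\A$. This finite sequence is stationary, the $\F_k$ increase, and $\esp_kf(X_{k+1})=Pf(X_k)$. Moreover $P$ is positive, fixes $\ind$ and preserves $\nu$. No other property was used in Section \ref{s3}. Finally $\Sigma_k=S_n-S_{n-k}$, so $\max_{k\le n}|\Sigma_k|\le2S_n^*$.
\end{proof}

The operator of the shift chain is the transfer operator of the left shift on $[0,1]^\N$. So Theorem \ref{low} is also a converse to Theorem \ref{thm2}.

\section{Applications}\label{s6}

\paragraph{Approximations of indicators.}

Assume (\ref{exp}) and (\ref{algebra}). Examples, listed in \cite{Dur}, include uniformly ergodic chains, subshifts with a spectral gap, and contracting iterative models on compact spaces. Let $\psi\in\B$ with $0\le\psi\le1$ and $\nu(\psi)=\delta$. Take $\varphi=\psi-\delta$, $A=\max\{1,\kappa M\|\varphi\|\}$ and $L=\tau\log(eA)$. Then $\mu_r\le\|\varphi\|_1L^{r-1}\le2\delta L^{r-1}$, and Theorem \ref{thm} gives
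$$
\esp(S_n^*)^r\le K^r\big[(rn\delta L)^{r/2}+r^rn\delta L^{r-1}\big].
$$
This is the type of bound used for chaining in \cite{DDV,DD,DDT}. It now holds for the maximum of the sums, for all real $r\ge2$, and with explicit dependence on $r$ and $\theta$.

\paragraph{Expanding maps.}

The following example separates Theorem \ref{thm} from (\ref{dur}). Let $Tx=2x$ mod $1$, with Lebesgue measure, and let $\B$ be the algebra of functions of bounded variation. Fix $\alpha\in(1,2)$, and let $\varphi_b$ be $\min\{b,x^{-1/\alpha}\}$ minus its mean. As $b\to\infty$ we have $\|\varphi_b\|\asymp b$, $\|\varphi_b\|_1\asymp1$ and $\|\varphi_b\|_r^r\asymp b^{r-\alpha}$ for $r\ge2$. Also $\nu(|\varphi_b|>t)\le Ct^{-\alpha}$, so with $A\asymp b$,
$$
\mu_r\le Cr\int_0^At^{r-1-\alpha}\ell(t)^{r-1}\dif t=O(b^{r-\alpha}).
$$
No logarithm remains, and we recover the Rosenthal bound of the independent case. In particular the fourth moment is $O(n^2b^{4-2\alpha}+nb^{4-\alpha})$.

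Now apply (\ref{dur}) to $t\varphi_b$, for any $t>0$, and divide by $t^4$. The coefficient of $n^2$ is at least a constant times $\big(b^{2-\alpha}\log(1+tb)+1/t\big)^2$. Whether $t$ is larger or smaller than $b^{(\alpha-3)/2}$, this is at least a constant times $b^{4-2\alpha}\log^2b$.

\paragraph{Weighted spaces.}

Assume (\ref{exp}) but not (\ref{algebra}). Let $\varphi\in\B$ be centred and such that $\|\varphi f\|\le D\|f\|$ for all $f\in\B$. Then
$$
\|P^k\varphi\|_p\le C\kappa\|\varphi\|\theta^k,\qquad\|(P^k-\Pi)(\varphi P^j\varphi)\|_p\le C\kappa^2D\|\varphi\|\theta^{k+j}.
$$
So Theorem \ref{thmp} applies with $A=\kappa\max\{C\|\varphi\|,D\}$. This covers bounded H\"older functions for the models contracting on average of \cite[Section 3.2]{DDT}, where $\B$ is a weighted H\"older space with the same exponent.

\paragraph{Random iterative and autoregressive models.}

Let $X_k=F_k(X_{k-1})$ be stationary, where the $F_k$ are i.i.d.\ random maps of a metric space $(E,d)$, independent of $X_0$. Let $(X_k')$ be driven by the same maps from an independent starting point with distribution $\nu$. Assume that $\|d(X_k,X_k')\|_2\le D\theta^{2k}$ for all $k\ge0$. This holds, for suitable $D$ and $\theta$, for the stationary autoregressive process $X_k=\Phi X_{k-1}+Y_k$ in $\R^d$, when $\Phi$ has spectral radius less than $1$ and the i.i.d.\ innovations $Y_k$ are square integrable.

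By Lemma \ref{coup}, every centred $1$-Lipschitz function $\varphi$ satisfies $(H_1)$ with $A=\sqrt2\,D$. Thus Theorem \ref{thmp} holds for all $r\ge2$, although contraction is assumed only in $\L^2$. In particular $\esp(S_n^*)^r=O(n^{r/2})$ as soon as
$$
\int_0^1Q(u)^r\log^{r-1}(e/u)\dif u<\infty.
$$
Here $\varphi$ may be unbounded, a case which by (\ref{sup}) lies outside the assumptions of (\ref{dur}).

\end{document}
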